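# Degrees Determine the Transferability of Downsampled Sparse Graph Convolutional Networks Exactly When the Filters Have Smoothness at Least 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Downsampling reduces the cost of training graph convolutional networks (GCNs) on large-scale sparse graphs. Shu et al. bounded the resulting transfer error in a stretched graphon model and asked how it depends on the topology. We determine the node-level error of every sparse kernel up to constant factors. For filters of smoothness at least $5/2$ at zero frequency, its square has order $\min\{\rho,1/\rho\}+\int D^3/(\rho+D)$, where $D$ is the degree function and $\rho$ is the sampling intensity. On every kernel, one of four fixed ReLU networks attains the lower bound. The exponent $5/2$ is sharp: below it, two Lipschitz kernels with identical degrees can have errors in arbitrarily large ratio.

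## I. Introduction

Training a GCN on a large-scale graph is expensive, and a standard remedy is to train on a small random subgraph and reuse the weights. The quality of this shortcut is measured by the transfer error, the distance between the outputs of one network on the two graphs.

Shu, Sheng, Ji, Feng and Hu [1] studied this error for sparse graphs generated from an integrable kernel. For a graph with $N$ nodes and expected average degree $d$, downsampled to $n$ nodes, their upper bound is

$$
C_h\Big\{1+C_{\mathbb R_+}\sqrt{\tfrac Nd}\Big(1+\sqrt{\tfrac Nn}\Big)\Big\}+C_m+C_s\Big(\frac Nd\Big)^{1/4}\Big(\frac1{\sqrt N}+\frac1{\sqrt n}\Big).\tag{1}
$$

Its first two terms do not vanish as $n$ grows. The question motivating [1] is how topology affects transferability. An answer requires upper and lower bounds that agree on each individual kernel.

Related research mostly provides upper bounds. These cover dense graphons [2], [3], latent position models with growing degrees [4], [5], and operator limits [6]. For the stretched graphons of [7], Ji, Jian and Tay [8] prove convergence of filters, without rates. The sampling literature [9], [10] computes the variance of a single aggregation step. Holden and Ruiz [11] obtain the limiting Laplacian spectrum of hub-dominated bipartite graphs from their degree profile. We know of no earlier two-sided estimate for deep networks on each kernel.

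This paper gives such an estimate. We use the node-level error of [4], and we compare the shift operators through a sampling map, as in [12]. The endpoint $5/2$ relies on a theorem of Potapov and Sukochev [13].

**Contributions:**

- We prove matching upper and lower bounds for every sparse kernel and every sample size. They involve only the degree function and require no continuity or eigengap assumption.
- We show that the degrees determine the error, up to constants, if and only if the filter smoothness is at least $5/2$.
- Under additional hypotheses, we determine the order of the exact quantity bounded in (1). It is the sum of our degree term and a term caused by sorting the nodes.

## II. Preliminaries

A GCN $\Phi(S,x)$ with shift operator $S$ and input $x$ has $L$ layers

$$
x^{l}_{j}=\sigma\Big(\sum_k h^l_{jk}(S)\,x^{l-1}_k\Big).
$$

There is one input feature, one output feature, and $F$ features in each hidden layer. As in [1], $\sigma$ is 1-Lipschitz and $\sigma(0)=0$. All spectra below lie in an interval $[-\tau,\tau]$ with $\tau\ge1$.

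**Definition 1.** For $1\le s\le3$, the class $\mathcal F_s$ consists of the 1-Lipschitz functions $h:[-\tau,\tau]\to[-1,1]$ for which there are $a,b\in[-1,1]$ with

$$
|h'(\lambda)-a-b\lambda|\le|\lambda|^{s-1}\quad\text{for a.e. }\lambda\in[-1,1].\tag{2}
$$

These classes shrink as $s$ grows. The class $\mathcal F_1$ expresses the assumption of [1] that filters are Lipschitz and non-amplifying. Larger $s$ adds smoothness only at zero frequency. All our results remain true if only the polynomials in $\mathcal F_s$ are allowed (Appendix D).

Throughout, $c,C>0$ and the constants in $\asymp$ depend only on $L$ and $F$, unless stated otherwise.

## III. The Sparse Graph Model and Its Transfer Error

### A. Stretched Kernels and Downsampling

In [1], both graphs are drawn from the graphon $U(x,y)=W_{\mathbb R_+}(t_Nx,t_Ny)$, where $W_{\mathbb R_+}$ is an integrable kernel and $t_N$ is a scale function. We allow any symmetric measurable $U:[0,1]^2\to[0,1]$ with edge density $0<\epsilon=\iint U\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. We write $d=N\epsilon$.

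Put $\tau=(2\epsilon)^{-1/2}$ and $\Omega=[0,\tau]$. The stretched kernel, its shift operator and its **degree function** are

$$
W(u,v)=U(u/\tau,v/\tau),\qquad Tf(u)=\int_\Omega W(u,v)f(v)\,dv,\qquad D=T1.
$$

Since $0\le W\le1$ and $\iint W=1/2$,

$$
\int D=\tfrac12,\qquad \|T\|\le2^{-1/2},\qquad TD\le\tfrac12.\tag{3}
$$

Let $u_1,\dots,u_N$ be independent and uniform on $\Omega$. Given these points, the simple graph $G_k$, for $k\in\{n,N\}$, joins each pair $i<j\le k$ independently with probability $W(u_i,u_j)$. The graph $G_n$ may be an induced subgraph of $G_N$, or its edges may be redrawn. With $A_k$ the adjacency matrix, the normalization of [1] is

$$
S_k=A_k/\rho_k,\qquad \rho_k=k/\tau=k\sqrt{2d/N}.
$$

A measurable signal $X:\Omega\to[-1,1]$ gives inputs $x_k(i)=X(u_i)$. We write $\Phi_k=\Phi(S_k,x_k)$, and $Y=\Phi(T,X)$ for the output of the limit network.

### B. Measures of the Transfer Error

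In the stretched scale of [1], the node-level errors are

$$
\mathcal E_s(n)^2=\sup\ \mathbb E\,\frac1{\rho_n}\sum_{i\le n}|\Phi_n(i)-Y(u_i)|^2,\qquad
\mathcal E_s(n,N)^2=\sup\ \mathbb E\,\frac1{\rho_n}\sum_{i\le n}|\Phi_n(i)-\Phi_N(i)|^2 .
$$

The suprema run over signals, activations and filters in $\mathcal F_s$, with the kernel fixed. Exchangeability and the triangle inequality give

$$
|\mathcal E_s(n,N)-\mathcal E_s(n)|\le\mathcal E_s(N).\tag{4}
$$

The distance in [1] uses the map $\xi$ that sorts the nodes by $u_i$ and turns a vector into a step function on equal cells of $\Omega$. We set

$$
\mathcal E^{\rm int}_s=\sup\ \mathbb E\|\xi\Phi_N-\xi\Phi_n\|_{L^2},\qquad
\Lambda_s=\sup\ \mathbb E\big\|\xi(Y(u_i))_{i\le N}-\xi(Y(u_i))_{i\le n}\big\|_{L^2}.
$$

Here the signals may be restricted to any family containing $X\equiv1$, such as a Lipschitz class. The term $\Lambda_s$ is the error that sorting would cause even if both graphs returned the exact limit values. It depends on how the kernel is parametrized.

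## IV. Transferability and the Degree Function

Define

$$
\Psi(\rho)=\min\Big\{\rho,\frac1\rho\Big\}+\int_\Omega\frac{D(u)^3}{\rho+D(u)}\,du .
$$

**Theorem 1** (Transfer Error of Every Kernel). *Let $5/2\le s\le3$. For every kernel and every $n\ge2$,*

$$
c\,\Psi(\rho_n)\le\mathcal E_s(n)^2\le C\,\Psi(\rho_n).
$$

*The same bounds hold for $\mathcal E_s(n,N)^2$ if $\rho_n\ge1$ and $\rho_n+\|D\|_\infty\le c\rho_N$. The lower bounds hold for all $s\in[1,3]$. They are attained with $X\equiv1$ by one of four ReLU networks that do not depend on the kernel, $n$ or $N$.*

**Discussion.** For $\rho_n\ge1$, the first term of $\Psi$ contributes $(N/2d)^{1/4}n^{-1/2}$ to the error, which is the order of the last term of (1). No kernel has a node-level error of smaller order, even with a constant signal.

The second term is the whole effect of topology. It is a third moment of the degrees, reduced to a second moment on hubs with $D>\rho_n$. Once the degrees are fixed, communities and spectral structure change the error by at most a constant factor.

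The condition on $\|D\|_\infty$ is mild. Take $t_N=\sqrt N$ and a fixed Lipschitz kernel, as in [1]. Then $D$ is $O(\sqrt N)$-Lipschitz with integral $1/2$, so $\|D\|_\infty=O(N^{1/4})$, while $\rho_N$ has order $\sqrt N$.

**Theorem 2** (Sharpness of the Exponent 5/2). *For every sufficiently large $M$ there are Lipschitz kernels $W^+$ and $W^-$, supported in $[0,2M^2]^2$, with the same degree function $D$, where $\int D=1/2$ and $\int D^3\le C$. For all $1\le s\le5/2$, $\tau\ge2M^2$ and $\rho_n\ge M^3$, they satisfy*

$$
\mathcal E_s(n;W^+)\ge c\,\frac{M^{5/2-s}}{\sqrt{\rho_n}},\qquad
\mathcal E_s(n;W^-)\le C\,\frac{M^{\max\{2-s,0\}}}{\sqrt{\rho_n}} .
$$

*Both bounds also hold for $\mathcal E_s(n,N)$ if $n\le cM^{-3}N$.*

**Discussion.** For $s<5/2$ the ratio of the two errors is at least $cM^{\min\{1/2,\,5/2-s\}}$, which is unbounded. Hence no function of $D$, $n$ and $N$ describes the error up to constants. Both kernels belong to the model of [1] with $t_N=\sqrt N$. They differ by a degree-preserving rewiring of a fraction $O(M^{-1/2})$ of the edges.

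**Theorem 3** (Interpolated Distance). *Let $5/2\le s\le3$ and $\rho_n\ge1$. Then $|\mathcal E^{\rm int}_s-\Lambda_s|\le C\sqrt{\Psi(\rho_n)}$. If in addition $W\le1/2$, $\rho_n\ge C(1+\|D\|_\infty)^3$ and $n\le cN$, then*

$$
\mathcal E_s^{\rm int}\asymp\sqrt{\Psi(\rho_n)}+\Lambda_s .
$$

Under these hypotheses, this is the best possible replacement for (1) on each kernel. We do not know whether they can be removed from the lower bound.

## V. Examples

In this section $s\ge5/2$.

**A given graph.** Let $U$ be the step graphon of any graph with $N$ nodes, $m\le\epsilon_0N^2/2$ edges and degrees $d_v$. Then $G_n$ is spanned by $n=pN$ nodes drawn with replacement, and $Y$ is the output on the full graph. We have $D=d_v/(2\sqrt m)$ and $\rho_n=2p\sqrt m$. If $p^2m\ge1$, the mean squared error per node is

$$
\frac{\mathcal E_s(n)^2}{\tau}\asymp\frac1n+\frac1{Nm}\sum_v\frac{d_v^3}{pm+d_v}.
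$$

**A fixed kernel.** Fix $W_{\mathbb R_+}$ with degree function $D_\infty$, let $t_N\to\infty$, and put $r=n/t_N$. Up to a dilation and a factor that both converge to positive limits, $D$ is the degree function of the kernel truncated to $[0,t_N]^2$. The latter increases to $D_\infty$. Dominated convergence and Fatou's lemma therefore give two criteria, with constants depending on the kernel.

- If $D_\infty\in L^2$, then $\mathcal E_s(n)\to0$ if and only if $r\to\infty$.
- If $r\to\infty$, then $\mathcal E_s(n)=O(r^{-1/2})$ if and only if $D_\infty\in L^3$.

For the kernel $e^{-x-y}$ with $t_N=\sqrt N$, used in the experiments of [1], the node-level error has order $N^{1/4}n^{-1/2}$ when $\sqrt N\le n\le cN$.

**Raising the average degree.** Multiply $U$ by $c_d>1$, keeping $U\le1$ and $\epsilon\le\epsilon_0$. For $\rho_n\ge1$, this divides the first term of $\Psi$ by $\sqrt{c_d}$ and multiplies the second by $\sqrt{c_d}$. The benefit of a higher average degree suggested by (1) thus reverses when hubs dominate.

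## Appendix A. Preliminaries

Write $\rho=\rho_n$, $A=A_n$ and $S=S_n$. For $z\in\mathbb C^n$ let $\|z\|_\rho^2=\rho^{-1}\sum|z_i|^2$. Let $\mathcal K$ be the Hilbert space of random vectors with $\|z\|^2=\mathbb E\|z\|_\rho^2$. The random matrix $S$ acts on $\mathcal K$ as a self-adjoint operator. Its spectrum is a finite subset of $[-\tau,\tau]$, because there are finitely many graphs on $n$ nodes.

The sampling map $Rf=(f(u_i))_{i\le n}$ is an isometry from $L^2(\Omega)$ to $\mathcal K$. Put

$$
Z=SR-RT,\qquad \omega=\frac D{\rho+D},\qquad Q=\int D^2,\qquad V=\int\omega\,(1+D^2),\qquad \gamma=\big\|\omega^{1/2}|T|^{1/2}\big\|_{\mathcal S_4}.
$$

Here $\mathcal S_p$ is the Schatten class, and functions act as multiplication operators.

**Lemma 1.** *If $\rho\ge1$, then $1/(4\rho)\le V\le\Psi(\rho)\le5V$, $Q\le2\rho V$ and $\gamma^2Q\le2V$. If $\rho\le1$, then $\Psi(\rho)\asymp\rho+Q$.*

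*Proof.* Let $\rho\ge1$. Both $\rho+D$ and $D(\rho+D)$ are at most $2\rho(1+D^2)$. This gives $V\ge1/(4\rho)$ and $Q\le2\rho V$. Since $\int\omega\le1/(2\rho)$, the comparison with $\Psi$ follows.

Let $J=\int\omega^2D$, so that $J\le\min\{1,V/\rho\}$. Then

$$
\gamma^4=\operatorname{tr}\big((\omega|T|)^2\big)\le\|\omega T\|_{\mathcal S_2}^2\le J,\qquad
Q=\rho\int\omega D+\int\omega D^2\le\rho\sqrt J+V .
$$

Hence $\gamma^2Q\le\rho J+V\le2V$. The last claim follows from $Q-\rho/2\le\int\omega D^2\le Q$. ∎

For a function $\ell$, let $\ell^{[1]}(\mu,\lambda)=(\ell(\mu)-\ell(\lambda))/(\mu-\lambda)$, with value $0$ when $\mu=\lambda$. We use the following case of [13, Theorem 7]. The version for two Hilbert spaces follows by passing to their direct sum.

**Lemma 2** (Potapov–Sukochev). *Let $P_\mu$ and $\Pi_\lambda$ be the eigenprojections of two self-adjoint operators with pure point spectrum, and let $\ell$ be Lipschitz. The map that multiplies each block $P_\mu B\Pi_\lambda$ of an operator $B$ by $\ell^{[1]}(\mu,\lambda)$ is bounded on $\mathcal S_4$, with norm at most an absolute constant times $\operatorname{Lip}(\ell)$.*

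## Appendix B. Proof of the Sampling Lemmas

**Lemma 3.** *For $n\ge2$ and $g\in L^2(\Omega)$,*

$$
Z^*Z=\frac{n-1}{n\rho}\,D-\frac{n-2}{n^2}\,T^2\le\frac D\rho,\tag{5}
$$

$$
\|SZg\|^2\le C\int\Big(\frac{\|T\|^2D}\rho+\frac{D^2}{\rho^2}+\frac D{\rho^3}+\frac{TD}{\rho^2}\Big)|g|^2.\tag{6}
$$

*Proof.* Each vector $z$ below is exchangeable, so $\|z\|^2=\tau\,\mathbb E|z_1|^2$. Given $u_1$, the $n-1$ variables $A_{1j}g(u_j)/\rho$ are independent, with mean $Tg(u_1)/n$ and second moment $(T|g|^2)(u_1)/(n\rho)$. Adding variance and squared bias,

$$
\|Zg\|^2=\int\Big\{(n-1)\Big(\frac{T|g|^2}{n\rho}-\frac{|Tg|^2}{n^2}\Big)+\frac{|Tg|^2}{n^2}\Big\},
$$

which is (5).

For distinct $j,k\ne1$, let $\eta_{jk}=A_{1j}\big(A_{jk}g(u_k)/\rho-Tg(u_j)/n\big)$. Then

$$
(SZg)_1=\frac{\deg(1)}{\rho^2}\,g(u_1)-\frac2n(SRTg)_1+\frac1\rho\sum_{j,k}\eta_{jk}.
$$

Since $\mathbb E[\deg(1)^2\mid u_1]\le\rho^2D(u_1)^2+\rho D(u_1)$, the first part gives the two middle terms of (6). The second part has squared norm at most $4\rho^{-2}\|Tg\|^2\le4\rho^{-2}\int(TD)|g|^2$. Here we used $\|S\|\le\tau$ and $|Tg|^2\le D\,T|g|^2$.

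For the third part, $\mathbb E\,\eta_{jk}\bar\eta_{j'k'}=0$ if $k\notin\{j',k'\}$, as one sees by integrating out $u_k$ and $A_{jk}$. The same holds if $k'\notin\{j,k\}$. Two kinds of terms remain.

At most $2n^2$ terms have $\{j,k\}=\{j',k'\}$. Each has modulus at most $\mathbb E|\eta_{jk}|^2\le\rho^{-2}\tau^{-3}\int(TD)|g|^2$.

At most $n^3$ terms have $k=k'$ and $j\ne j'$. Each equals $\mathbb E\big|\mathbb E[\eta_{jk}\mid u_1,u_k]\big|^2$. Let $W_2$ be the kernel of $T^2$. The inner expectation is $W_2(u_1,u_k)g(u_k)/n$ minus its mean over $u_k$. Also $\int W_2(u,w)^2du=\|TW(\cdot,w)\|^2\le\|T\|^2D(w)$. So each such term is at most $n^{-2}\tau^{-2}\|T\|^2\int D|g|^2$.

Summing and multiplying by $\tau\rho^{-2}$ gives (6). ∎

**Lemma 4.** *Consider a network with filters in $\mathcal F_1$. Let $f$ be a feature of the limit network and $z$ the same feature on $G_n$. Let $f^0$ be that feature when every filter $h$ is replaced by $h(0)$. If $W$ vanishes on $\Omega'\times(\Omega\setminus\Omega')$, then*

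$$
|f^0|\le C,\qquad \|f-f^0\|_{L^2(\Omega')}\le C\|D\|_{L^2(\Omega')},\qquad\|z-Rf^0\|\le C\sqrt\rho .
$$

*Proof.* We use induction on the layer. The first bound is immediate. In $L^2(\Omega')$,

$$
\|h(T)f-h(0)f^0\|\le\|f-f^0\|+\|Tf^0\|,
$$

and $|Tf^0|\le CD$, which gives the second. The matrix $h(S)-h(0)$ has norm at most 2 and annihilates vectors supported on isolated nodes. Hence

$$
\|(h(S)-h(0))Rf^0\|^2\le C\tau\,\mathbb P(\deg(1)>0)\le C\tau n\epsilon\le C\rho,
$$

which gives the third. ∎

## Appendix C. Proof of Theorem 4

We first treat a single convolution. Define

$$
\|g\|_\circ=\|\omega^{1/2}g\|+\gamma\|g\|,\qquad [f]=\|\omega^{1/2}f\|+\|Tf\|_\circ .
$$

The operator norm of $\omega^{1/2}|T|^{1/2}$ is at most $\gamma$. Therefore

$$
\|k(T)g\|_\circ\le2\gamma\|g\|\quad\text{whenever }|k(\lambda)|\le|\lambda|^{1/2}\text{ on }[-1,1].\tag{7}
$$

In particular, $[g]\le2\|g\|_\circ$.

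**Theorem 4** (Graph Convolutions). *For $h\in\mathcal F_{5/2}$ and $f\in L^2(\Omega)$,*

$$
\|h(T)f-h(0)f\|_\circ\le3[f],\qquad\|h(S)Rf-Rh(T)f\|\le C[f].
$$

*Proof.* By (2), on $[-1,1]$ we can write

$$
h(\lambda)=h(0)+a\lambda+\lambda^2\big(b/2+q(\lambda)\big),\qquad|q(\lambda)|\le\tfrac25|\lambda|^{1/2}.
$$

The function $\ell(\lambda)=|\lambda|^{1/2}q(\lambda)$ is 2-Lipschitz, because $|(\lambda^2q)'|\le|\lambda|^{3/2}$. The first claim follows from (7) with $k=\lambda(b/2+q)$ and $g=Tf$. It implies $[h(T)f]\le7[f]$.

*Step 1: truncating the hubs.* If $|\psi(\mu)|\le(1+|\mu|)^{-1}$, then

$$
\|\psi(S)Zg\|\le C\|\omega^{1/2}g\|.\tag{8}
$$

For $g$ supported on $\{D\le\rho\}$, this follows from (5). For $g$ supported on $\{D>\rho\}$, where $\omega\ge1/2$, use $\|\psi(S)(SR-RT)g\|\le2\|g\|$. Splitting $g$ gives the general case.

*Step 2: large eigenvalues.* Let $P=1_{[-1,1]}(S)$ and $P^\perp=1-P$. Since $\|T\|<1$, we have the telescoping series

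$$
P^\perp Rf=\sum_{k\ge0}S^{-k-1}P^\perp ZT^kf .
$$

For $k\ge2$, $\|\omega^{1/2}T^kf\|\le\gamma\|T\|^{k-3/2}\|Tf\|$. Thus (8) gives $\|P^\perp Rf\|\le C[f]$. Applying this also to $h(T)f$ yields $\|P^\perp(h(S)R-Rh(T))f\|\le C[f]$.

*Step 3: small eigenvalues.* Since $S^2R-RT^2=SZ+ZT$,

$$
P\big(h(S)R-Rh(T)\big)=aPZ+P\big(b/2+q(S)\big)(SZ+ZT)+K|T|,
$$

where $K=P\big(q(S)R-Rq(T)\big)|T|$. By (8), the first two terms applied to $f$ have norm at most $C[f]$. It remains to prove $\|K\|\le C\gamma$.

Let $B=PZ|T|^{1/2}$. By (8), $B$ is a bounded operator of norm at most $C$ times $\omega^{1/2}|T|^{1/2}$, so $\|B\|_{\mathcal S_4}\le C\gamma$. For the eigenprojections $P_\mu$ of $S$, with $|\mu|\le1$, and $\Pi_\lambda$ of the compact operator $T$,

$$
P_\mu B\Pi_\lambda=(\mu-\lambda)|\lambda|^{1/2}P_\mu R\Pi_\lambda .
$$

Hence $K$ is obtained by multiplying the blocks of $B$ by

$$
|\lambda|^{1/2}q^{[1]}(\mu,\lambda)=\ell^{[1]}(\mu,\lambda)-\frac{q(\mu)}{|\mu|^{1/2}}\cdot\frac{|\mu|^{1/2}}{|\mu|^{1/2}+|\lambda|^{1/2}}\cdot\frac{|\mu|-|\lambda|}{\mu-\lambda}.
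$$

The product is read as zero if $\mu=0$ or $\mu=\lambda$. Its first factor is a bounded function of $\mu$. Its second is the divided difference of $\max\{x,0\}$ for the operators $|S|^{1/2}$ and $-|T|^{1/2}$. Its third is the divided difference of $|x|$. Three applications of Lemma 2 give $\|K\|\le\|K\|_{\mathcal S_4}\le C\gamma$. ∎

## Appendix D. Proof of Theorem 1

### A. The Upper Bound

For $\rho\le1$, Lemmas 1 and 4 give $\mathcal E_s(n)^2\le C(\rho+Q)\le C\Psi(\rho)$.

Let $\rho\ge1$. We claim that every feature of the limit network has the form

$$
f=\beta+g,\qquad\|\beta\|_\infty\le C,\qquad\|g\|_\circ\le C\sqrt V.\tag{9}
$$

Any such $f$ satisfies $[f]\le C\sqrt V$. Indeed, $\int\omega\le V$ and $|T\beta|\le CD$, while $\|D\|_\circ\le3\sqrt V$ by Lemma 1.

The input has the form (9) with $g=0$. Convolutions preserve the form, by the first claim of Theorem 4, and so do sums. The activation preserves it because $|\sigma(\beta+g)-\sigma(\beta)|\le|g|$. This proves the claim.

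If $z$ is the corresponding feature on $G_n$, Theorem 4 gives

$$
\|h(S)z-Rh(T)f\|\le\|z-Rf\|+C\sqrt V .
$$

The activation is 1-Lipschitz and commutes with $R$. Induction over the layers yields $\mathcal E_s(n)^2\le CV\le C\Psi(\rho)$.

### B. Test Networks

For $0<\theta\le1$, let $\varphi_\theta(\lambda)=\theta^s(1-\mathrm i\lambda/\theta)^{-1}$, so that $|\varphi_\theta^{(k)}|\le k!\,\theta^{s-k}$. With $t=|\lambda|/\theta$,

$$
|\varphi_\theta'(\lambda)-\varphi_\theta'(0)|\le2\theta^{s-1}\min\{1,t\},\qquad
|\varphi_\theta'(\lambda)-\varphi_\theta'(0)-\varphi_\theta''(0)\lambda|\le4\theta^{s-1}\min\{t,t^2\}.
$$

Use the first bound for $s\le2$ and the second for $s\ge2$. They show that $\pm\frac14\operatorname{Re}\varphi_\theta$ and $\pm\frac14\operatorname{Im}\varphi_\theta$ lie in $\mathcal F_s$.

Place one of these filters in the first layer of a ReLU network, and pass the result through the later layers with $h\equiv1$. The output of the complex filter $\varphi_\theta$ is a fixed linear combination of the four resulting outputs. It therefore suffices to bound the error of $\varphi_\theta$ from below.

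The class $\mathcal F_s$ is convex and contains a $C^3$-neighborhood of zero. After halving, these filters are thus uniform limits of polynomials in $\mathcal F_s$, so polynomial filters suffice.

Take $X\equiv1$ and $y=(1-\mathrm iT/\theta)^{-1}1$. The resolvent identity gives

$$
\varphi_\theta(S)R1-R\varphi_\theta(T)1=\mathrm i\,\theta^{s-1}(1-\mathrm iS/\theta)^{-1}Zy .
$$

Pairing with $(1+\mathrm iS/\theta)Zg$, for any $g$ with $Zg\neq0$, we obtain

$$
\mathcal E_s(n)\ge c\,\theta^{s-1}\,\frac{|\langle Zy,Zg\rangle|}{\|Zg\|+\theta^{-1}\|SZg\|}.\tag{10}
$$

### C. The Lower Bound

Take $\theta=1$, so that $y=\sum_k\mathrm i^kT^k1$. By (3), $0\le T^{k+2}1\le\frac12T^k1$. The real and imaginary parts of $y$ are therefore alternating series with decreasing terms, and

$$
\tfrac12\le\operatorname{Re}y\le1,\qquad\tfrac12D\le\operatorname{Im}y\le D.\tag{11}
$$

*Case $\rho\ge1$.* Choose $g=\rho y/(\rho+D)$. Both $\|Ty\|$ and $\|Tg\|$ are at most $\|D+TD\|\le2\sqrt Q$. By (5), (11) and Lemma 1,

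$$
|\langle Zy,Zg\rangle|\ge\frac12\int\omega|y|^2-\frac{4Q}n\ge\frac V8-\frac{8V}\tau\ge\frac V{16},
$$

since $\tau\ge128$ when $\epsilon_0$ is small. Moreover,

$$
\int\frac D\rho|g|^2\le V,\qquad\int\frac{D^2}{\rho^2}|g|^2\le V,\qquad\int\frac{TD}{\rho^2}|g|^2\le\frac{3Q}{2\rho^2}\le3V .
$$

The last estimate uses $|g|^2\le1+D^2$, $\int TD=Q$ and $TD\le1/2$. By Lemma 3, the denominator in (10) is at most $C\sqrt V$. Hence $\mathcal E_s(n)\ge c\sqrt V$.

*Case $\rho\le1$.* By (11), $\|y-1\|\ge\sqrt Q/2$. By Lemma 4, $\|(1-\mathrm iS)^{-1}R1-R1\|\le C\sqrt\rho$ with an absolute constant. This proves the claim when $Q\ge C_0\rho$, for a large absolute $C_0$.

Otherwise $Q\le C_0\rho\le C_0$, and we choose $g=1$. For $\epsilon_0$ small,

$$
|\langle Zy,Z1\rangle|\ge\frac1{8\rho}-\frac{2C_0}{\rho\tau}\ge\frac1{16\rho}.
$$

Lemma 3 bounds the denominator in (10) by $C\rho^{-3/2}$. So $\mathcal E_s(n)^2\ge c\rho$, and $\rho\asymp\Psi(\rho)$ in this case.

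Finally, for $\rho_n\ge1$ the definition of $\Psi$ gives

$$
\Psi(\rho_N)\le\frac{\rho_n+\|D\|_\infty}{\rho_N}\,\Psi(\rho_n).\tag{12}
$$

With (4), this proves the statement about $\mathcal E_s(n,N)$ for $s\ge5/2$. The lower bound extends to smaller $s$ by inclusion of the classes. ∎

## Appendix E. Proof of Theorem 2

### A. The Two Kernels

Let $\kappa=(1+M^{-1/2}+M^{-2})^{-1/2}$. Take disjoint intervals $I_1,\dots,I_4\subset[0,2M^2]$ of lengths $\kappa M^2$, $\kappa$, $\kappa M$ and $\kappa M^{-3}$. Let $\phi_j$ be the tent function of height 1 on $I_j$, so that $\int\phi_j^k=|I_j|/(k+1)$. Write $\phi_j\odot\phi_k=\phi_j\otimes\phi_k+\phi_k\otimes\phi_j$, and set

$$
\begin{aligned}
W^+&=M^{-2}\phi_1\odot\phi_2+\phi_3\odot\phi_4+M^{-3/2}\phi_2\odot\phi_3,\\
W^-&=M^{-2}\phi_1\odot\phi_2+\phi_3\odot\phi_4+M^{-1/2}\phi_2\otimes\phi_2+M^{-5/2}\phi_3\otimes\phi_3 .
\end{aligned}
$$

Both are Lipschitz, take values in $[0,1]$, and have degree function

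$$
D=\frac\kappa2\Big(M^{-2}\phi_1+(1+M^{-1/2})\phi_2+(M^{-3/2}+M^{-3})\phi_3+M\phi_4\Big).
$$

It follows that $\int D=1/2$ and $\int D^3\le C$.

### B. The Lower Bound for $W^+$

Let $e_j=\phi_j/\|\phi_j\|$ and $\theta=\kappa/(3M)$. In this orthonormal system, $T/\theta$ is the adjacency matrix $H$ of the path on four vertices. On the orthogonal complement, $T$ vanishes. Thus $\|T\|\le2\theta$.

We have $\det(1-\mathrm iH)=5$. The $(4,1)$ entry of $(1-\mathrm iH)^{-1}$ has modulus $1/5$, and all entries have modulus at most 1. Also $\langle1,e_j\rangle=\frac{\sqrt3}2|I_j|^{1/2}$, which has order $M$ for $j=1$ and is $O(\sqrt M)$ otherwise. So for large $M$, the function $y=(1-\mathrm iT/\theta)^{-1}1$ equals $1+\beta e_4$ on $I_4$, where $|\beta|\asymp M$.

Apply (10) with $g=e_4$. We have $\int De_4^2\asymp M$, $\int De_4\le1$ and $\|Ty\|\le C$. Hence (5) gives

$$
|\langle Zy,Ze_4\rangle|\ge cM^2/\rho .
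$$

For $\rho\ge M^3$, Lemma 3 gives $\|Ze_4\|^2\le M/\rho$ and $\|SZe_4\|^2\le C\theta^2M/\rho$. Therefore

$$
\mathcal E_s(n;W^+)\ge cM^{1-s}\,\frac{M^2/\rho}{\sqrt{M/\rho}}=c\,\frac{M^{5/2-s}}{\sqrt\rho}.
$$

### C. The Upper Bound for $W^-$

Let $h\in\mathcal F_s$ and $\alpha=\min\{s-1,1\}$. Put $k(\mu)=(h(\mu)-h(0))/\mu$ and $k(0)=a$. Then $|k|\le1$, and both $|h'(\mu)-a|$ and $|k(\mu)-a|$ are at most $2|\mu|^\alpha$. For $\lambda\ne0$ it follows that

$$
|h(\mu)-h(\lambda)-k(\mu)(\mu-\lambda)|=|\lambda|\,|k(\mu)-k(\lambda)|\le C|\lambda|^\alpha|\mu-\lambda| .
$$

To see this, use the first expression when $|\mu|\le2|\lambda|$ and the second otherwise. Both vanish when $\lambda=0$.

Let $f_j$, $j\le4$, be the components of $f$ along orthonormal eigenvectors of $T$ with eigenvalues $\lambda_j\ne0$. Since $Zf_j=(S-\lambda_j)Rf_j$, the last display bounds the difference between $(h(S)R-Rh(T))f$ and $k(S)Zf$ by $C\sum_j|\lambda_j|^\alpha\|Zf_j\|$. By (5), for either kernel,

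$$
\|h(S)Rf-Rh(T)f\|\le\frac C{\sqrt\rho}\Big(\|D^{1/2}f\|+\sum_j|\lambda_j|^\alpha\|D^{1/2}f_j\|\Big).\tag{13}
$$

The kernel $W^-$ has two components, $I_1\cup I_2$ and $I_3\cup I_4$. Choose each eigenvector supported in one of them. For either component $\Omega'$, with $\Delta=\sup_{\Omega'}D$, the formula for $D$ shows that

$$
\Delta|\Omega'|\le CM^2,\qquad\Delta\int_{\Omega'}D^2\le C .
$$

By Lemma 4, every feature $f$ of the limit network therefore satisfies

$$
\|D^{1/2}f\|\le C,\qquad\sqrt\Delta\,\|f\|_{L^2(\Omega')}\le CM,\qquad\sqrt\Delta\,\|Tf\|_{L^2(\Omega')}\le C .
$$

For $f_j$ supported in $\Omega'$ this gives

$$
|\lambda_j|^\alpha\|D^{1/2}f_j\|\le\sqrt\Delta\,\|Tf_j\|^\alpha\|f_j\|^{1-\alpha}\le CM^{1-\alpha}.
$$

Summing (13) over the layers proves $\mathcal E_s(n;W^-)\le CM^{1-\alpha}\rho^{-1/2}$, where $1-\alpha=\max\{2-s,0\}$.

For $W^+$, use (13) with $D\le M$ and $\|f\|_{L^2(I_1\cup\dots\cup I_4)}\le CM$. This gives $\mathcal E_s(N;W^+)\le CM^{3/2}\rho_N^{-1/2}$. Both statements about $\mathcal E_s(n,N)$ now follow from (4). ∎

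## Appendix F. Proof of Theorem 3

Since $\|\xi z\|_{L^2}=\|z\|_\rho$, Theorem 1 gives

$$
|\mathcal E_s^{\rm int}-\Lambda_s|\le\mathcal E_s(n)+\mathcal E_s(N)\le C\sqrt{\Psi(\rho_n)} .
$$

It remains to prove $\mathcal E_s^{\rm int}\ge c\sqrt V$ under the additional hypotheses.

Let $\Delta=1+\|D\|_\infty$ and $\mathcal U=(u_1,\dots,u_N)$. Put

$$
y=(1-\mathrm iT)^{-1}1,\qquad z=(1-\mathrm iS)^{-1}R1,\qquad v=\mathbb E[z\mid\mathcal U],\qquad e=v-Ry .
$$

Then $|y|\le\Delta$ by (11), and $\|e\|\le\|z-Ry\|\le C\sqrt V$ by Theorem 1. Let $(A',S',z')$ be an independent copy of $(A,S,z)$ given $\mathcal U$, and let $\zeta=(S-S')Ry$. The identity

$$
(1-\mathrm iS)(z-v)-(1-\mathrm iS')(z'-v)=\mathrm i(S-S')v
$$

implies

$$
\|\zeta\|_\rho\le(1+\|S\|_{\rm op})\|z-v\|_\rho+(1+\|S'\|_{\rm op})\|z'-v\|_\rho+\|(S-S')e\|_\rho.\tag{14}
$$

*The left side of (14).* Given $\mathcal U$, the vector $\zeta$ is a sum of independent symmetric vectors $\zeta_{ij}$, one for each pair of nodes, with

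$$
\|\zeta_{ij}\|_\rho^2=\rho^{-3}(A_{ij}-A'_{ij})^2\big(|y(u_i)|^2+|y(u_j)|^2\big).
$$

Let $\Sigma=\sum_{i<j}\|\zeta_{ij}\|_\rho^2$. Symmetry gives $\mathbb E\|\zeta\|_\rho^2=\mathbb E\Sigma$ and $\mathbb E\|\zeta\|_\rho^4\le3\mathbb E\Sigma^2$. Since $W\le1/2$ and $D\le\rho$,

$$
\mathbb E\Sigma\asymp\rho^{-1}\int D|y|^2\asymp V .
$$

Terms of $\Sigma$ from disjoint pairs are independent. Given $u_i,u_j,A_{ij},A'_{ij}$, the terms from pairs meeting $\{i,j\}$ have total expectation at most $C\Delta^3\rho^{-2}\le CV$. Thus $\mathbb E\Sigma^2\le CV^2$. By the Paley–Zygmund inequality, $\|\zeta\|_\rho\ge c_1\sqrt V$ with probability at least $c_1$, for an absolute $c_1>0$.

*The right side of (14).* We have $\mathbb E\|S\|_{\rm op}^2\le\mathbb E\operatorname{tr}S^2\le1/2$. Let $\Gamma=\rho^{-2}\max_{j\le n}\sum_{i\le n,\,i\ne j}W(u_i,u_j)$. Bounding the squared maximum by the sum of squares gives

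$$
\mathbb E\Gamma^2\le\frac Q\rho+\frac1{2\rho^2}\le\frac\Delta\rho .
$$

Also $\mathbb E[\|(S-S')e\|_\rho^2\mid\mathcal U]\le2\Gamma\|e\|_\rho^2$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\|(S-S')e\|_\rho\le C(\Delta/\rho)^{1/4}\sqrt V .
$$

When $\rho/\Delta$ is large enough, Markov's inequality and (14) show that $\|z-v\|_\rho+\|z'-v\|_\rho\ge c\sqrt V$ with probability at least $c_1/2$. Hence $\mathbb E\|z-v\|_\rho\ge c\sqrt V$.

*Conclusion.* Both $\xi$ and $w=\xi(y(u_i))_{i\le N}$ are determined by $\mathcal U$. The triangle inequality and Jensen's inequality give

$$
\mathbb E\|z-v\|_\rho\le2\,\mathbb E\|\xi z-w\|_{L^2}.
$$

By Theorem 1 and (12), the interpolated output on $G_N$ is within expected distance $C\sqrt{nV/N}$ of $w$. For $n\le cN$, one of the four test networks therefore has interpolated error at least $c\sqrt V$. ∎
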